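\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\Pb}{P_{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bp}{\mathcal{B}_+}
\newcommand{\mumax}{\mu_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\qed}{\ensuremath{\square}}

\begin{document}

\title{A short proof of the exponential convergence of adaptive importance sampling for Markov chain expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meester (2018) proved that adaptive importance sampling with filtered estimators converges at an exponential rate for expected cumulative discounted rewards of a Markov chain on a general state space. This paper gives a short and elementary proof under the same assumptions. A telescoping sum writes the estimator as the current approximation plus a series of weighted residuals. It follows that, with enough replications, one iteration contracts the mean absolute error, however far the current iterate is from the solution. No recurrence argument, martingale convergence theorem or uniform law of large numbers is needed. The proof also gives convergence in mean, and shows that every exponential rate can be reached.
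\end{abstract}

\section{Introduction}
That a Monte Carlo method which learns its own sampling distribution can converge exponentially fast was observed by Booth~\cite{booth} for particle transport. For the expected total score of an absorbing Markov chain, proofs were given by Kollman et al~\cite{kbcp} on finite state spaces and by Baggerly et al~\cite{bcp} on general ones. Desai~\cite{desai} studied a related eigenvalue algorithm, and Kong and Spanier~\cite{ks} several families of estimators for radiative transport. Awad et al~\cite{agr} identified a class of discounted reward functionals that have a Markov zero-variance measure, and Meester~\cite[Theorem~1]{meester} established exponential convergence for that class, under boundedness and termination conditions. His theorem is the subject of this paper.

The proofs in~\cite{kbcp,bcp,desai,meester} share a plan, which is described in~\cite[\S1]{meester}: the variance contracts near the solution, and the iterates keep returning to the region where it does. In~\cite{meester} the first part rests on exponential moments of the absorption time. The second part spans two iterations and uses weak continuity of the law of the estimator, Dini's theorem and Chung's uniform strong law. A separate convergence theorem, proved with a supermartingale and the conditional Borel--Cantelli lemma, joins the two.

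The aim here is to replace all of this by one inequality for the iterates $\mu^{(n)}$ and their target $\mu$:
\begin{equation}
\label{drift}
\E\big[\,\norm{\mu^{(n+1)}-\mu}\;\big|\;\mu^{(n)}\big]\le c\,\norm{\mu^{(n)}-\mu},\qquad n\ge1,
\end{equation}
with $c<1$. Far from $\mu$ this is immediate, because a nonnegative unbiased estimator has a mean absolute error of at most twice its mean. At bounded distance from $\mu$ it follows by writing the estimator as a series of bounded terms, each proportional to the current residual.

Both ingredients have antecedents. Unbiasedness and nonnegativity are used in~\cite{bcp,meester}, through Markov's inequality, to return the iterates to a bounded set. The series comes from the familiar telescoping argument for the zero-variance property, carried out at an approximation instead of at $\mu$. Correcting an approximation by simulating its residual is the principle of Halton's sequential Monte Carlo~\cite{halton} and of the sequential control variate methods of Gobet and Maire~\cite{gm} and Munos~\cite{munos}; the series shows that the importance sampling algorithm is of this form too. The contribution of this paper is to combine these ideas in $L^1$, where they yield~\eqref{drift}.

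Section~\ref{setup} introduces the expectations to be computed. Section~\ref{measures} defines the sampling measures and derives the series, and Section~\ref{algorithm} recalls the algorithm. The theorem is stated and proved in Section~\ref{thetheorem}. Section~\ref{perspective} contains comments on which the proof does not depend. The assumptions, and their numbering, are those of~\cite{meester}; no result from the papers cited is used in the proof.

\section{Markov-process expectations}
\label{setup}
Let $X_0,X_1,\ldots$ be a Markov chain with kernel $P$ on a Polish space $S$, and write $\E_x$ for expectation when $X_0=x$. All sets and functions are taken to be measurable. The chain is stopped at $\tau=\inf\{n\ge0:X_n\in K\}$, for a given $K\subset S$ with complement $A$. A transition from $x$ to $y$ carries a reward $s(x,y)\ge0$ and a discount factor $\beta(x,y)>0$, which may exceed one. With $s_n=s(X_{n-1},X_n)$ and $B_n=\prod_{i=1}^n\beta(X_{i-1},X_i)$, the function to be computed is
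\[
\mu(x)=\E_x\Big[\sum_{n=1}^{\tau}s_nB_n\Big].
\]

\begin{ass}
\label{bounded}
On $A\times S$, the function $s$ is bounded and $m_\beta\le\beta\le M_\beta$ for constants $m_\beta>0$ and $M_\beta<\infty$. Moreover, $\mumax=\sup_{x\in A}\mu(x)<\infty$.
\end{ass}

\begin{ass}
\label{transient}
There are an integer $m$ and a $\gamma>0$ with $\E_x[s_\tau;\tau\le m]\ge\gamma$ for all $x\in A$.
\end{ass}

The sup-norm is written $\norm{\cdot}$, and $\Bp$ is the set of bounded nonnegative functions on $S$ that vanish on $K$. For $x\in A$ put
\[
h(x)=\int_S s(x,y)\beta(x,y)P(x,\md y),\qquad
\Pb f(x)=\int_A f(y)\beta(x,y)P(x,\md y),
\]
and let both be zero on $K$. Clearly $\norm{\Pb f}\le M_\beta\norm{f}$. The Markov property gives $\Pb^nh(x)=\E_x[s_{n+1}B_{n+1};\tau>n]$, so that
\begin{equation}
\label{mueq}
\mu=\sum_{n=0}^\infty\Pb^nh=h+\Pb\mu .
\end{equation}

\begin{lemma}
\label{summable}
Let $a_n=\Pb^n\one_A$. For every $x\in A$ one has $\mu(x)>0$ and $\sum_{n\ge0}a_n(x)<\infty$.
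\end{lemma}
\textbf{Proof.}
Put $\gamma'=\gamma\min(1,m_\beta)^m$. For $x\in A$,
\begin{equation}
\label{earlyreward}
\sum_{k=0}^{m-1}\Pb^kh(x)\ge\E_x[s_\tau B_\tau;\tau\le m]\ge\gamma',
\end{equation}
so $\mu(x)\ge\gamma'>0$. Applying $\Pb^n$ to this inequality and summing over $n$ gives
\[
\gamma'\sum_{n=0}^\infty a_n\le\sum_{k=0}^{m-1}\sum_{n=0}^\infty\Pb^{n+k}h\le m\,\mumax.\qquad\qed
\]

\section{The importance sampling measures}
\label{measures}
Each sampling measure is built from an approximation $\nu\in\Bp$ of $\mu$.

\begin{ass}
\label{positive}
The approximation $\nu$ is strictly positive on $A$.
\end{ass}

Let $g=h+\Pb\nu\in\Bp$. This function is positive on $A$: if $g(x)=0$ there, then $h(x)=0$ and $P(x,A)=0$, and~\eqref{mueq} would give $\mu(x)=0$. Hence
\[
Q_\nu(x,\md y)=\frac{[s(x,y)+\nu(y)]\,\beta(x,y)}{g(x)}\,P(x,\md y),\qquad x\in A,
\]
together with $Q_\nu=P$ on $K$, defines a transition kernel. Let $\Q_{\nu,x}$ be the law of the corresponding chain started at $x\in A$, and $\E_{\nu,x}$ its expectation. The filtered estimator multiplies the $n$th reward by $B_n$ and by the likelihood ratio of the first $n$ transitions. The factors $\beta$ cancel in this product, which leaves
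\begin{equation}
\label{estimator}
Y_\nu=\sum_{n=1}^{\infty}s_nW_n,\qquad
W_n=\prod_{i=1}^n\frac{g(X_{i-1})}{s_i+\nu(X_i)}\quad\text{for } n\le\tau,
\end{equation}
where $W_0=1$ and $W_n=0$ for $n>\tau$. The denominators are positive $\Q_{\nu,x}$-a.s. The following change of measure is standard.

\begin{lemma}
\label{unbiased}
$\E_{\nu,x}[W_n\one_A(X_n)]=a_n(x)$ for $n\ge0$, and $\E_{\nu,x}[Y_\nu]=\mu(x)$.
\end{lemma}
\textbf{Proof.}
Let $f\in\Bp$. Both $f(y)$ and $s(x,y)$ vanish wherever $s(x,y)+\nu(y)$ does, so the definition of $Q_\nu$ gives
\begin{align*}
\E_{\nu,x}[W_{n+1}f(X_{n+1})\mid X_0,\ldots,X_n]&=W_n\,\Pb f(X_n),\\
\E_{\nu,x}[W_{n+1}s_{n+1}\mid X_0,\ldots,X_n]&=W_n\,h(X_n);
\end{align*}
on $\{\tau\le n\}$ all four expressions are zero. By induction the first line yields $\E_{\nu,x}[W_nf(X_n)]=\Pb^nf(x)$, and $f=\one_A$ is the first claim. The second line then yields $\E_{\nu,x}[W_{n+1}s_{n+1}]=\Pb^nh(x)$, and these numbers add up to $\mu(x)$.~\qed

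\subsection{The estimator as a sum of residuals}
The residual of $\nu$ in equation~\eqref{mueq} is $r=g-\nu$. It vanishes on $K$. From~\eqref{mueq},
\begin{equation}
\label{residual}
g=\mu+\Pb(\nu-\mu),\qquad\text{and so}\qquad\norm{r}\le(1+M_\beta)\,\norm{\nu-\mu}.
\end{equation}

\begin{lemma}
\label{series}
Let $Z_n=W_n\,r(X_n)$. Then $\E_{\nu,x}|Z_n|\le\norm{r}\,a_n(x)$ and
\[
Y_\nu=\nu(x)+\sum_{n=0}^\infty Z_n\qquad\Q_{\nu,x}\text{-a.s.}
\]
\end{lemma}
\textbf{Proof.}
The bound follows from Lemma~\ref{unbiased}. By~\eqref{estimator},
\[
W_{n+1}\,[s_{n+1}+\nu(X_{n+1})]=W_n\,g(X_n)=W_n\,\nu(X_n)+Z_n ,
\]
each member being zero if $n\ge\tau$. The sum over $n<N$ telescopes to
\[
\sum_{n=1}^Ns_nW_n+W_N\,\nu(X_N)=\nu(x)+\sum_{n=0}^{N-1}Z_n .
\]
By Lemmas~\ref{summable} and~\ref{unbiased}, $\sum_nW_n\one_A(X_n)$ has finite mean. Almost surely, therefore, $W_N\,\nu(X_N)\to0$ and $\sum_nZ_n$ converges absolutely. Let $N\to\infty$.~\qed

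\medskip
For $\nu=\mu$ the residual is zero, and the lemma reduces to the zero-variance property $Y_\mu=\mu(x)$.

\section{Adaptive importance sampling}
\label{algorithm}
Simulations are started from finitely many points $x_1,\ldots,x_d\in A$; a starting point in $K$ would only return the exact value zero. A fitting procedure turns a vector $\mathbf y\in\mathbb R^d_+$ of estimates at these points into a function $\Phi(\mathbf y)\in\Bp$. In~\cite{meester} this function is written $\mu(\cdot\,;\alpha(\mathbf y))$, with $\alpha(\mathbf y)$ the fitted parameter of a model for $\mu$.

\begin{ass}
\label{fit}
The map $\Phi:\mathbb R^d_+\to\Bp$ is Lipschitz, it sends $(\mu(x_1),\ldots,\mu(x_d))$ to $\mu$, and there is an $\epsilon>0$ with $\Phi(\mathbf y)\ge\epsilon$ on $A$ for all $\mathbf y$.
\end{ass}

The first two parts provide a constant $C>0$ for which
\begin{equation}
\label{lipschitz}
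\norm{\Phi(\mathbf y)-\mu}\le C\sum_{i=1}^d|y_i-\mu(x_i)| .
\end{equation}
The algorithm starts from any $\mu^{(0)}\in\Bp$ that satisfies Assumption~\ref{positive} and uses a fixed number $R$ of replications. Given $\mu^{(n)}=\nu$, and independently of the earlier simulations, it takes two steps:
\begin{enumerate}[label=\textbf{\arabic*.}]
\item For $i=1,\ldots,d$, compute the average $\bar Y_i$ of $R$ independent copies of $Y_\nu$ under $\Q_{\nu,x_i}$.
\item Put $\mu^{(n+1)}=\Phi(\bar Y_1,\ldots,\bar Y_d)$.
\end{enumerate}

\section{The exponential convergence theorem}
\label{thetheorem}
\begin{theorem}
\label{main}
Suppose that Assumptions~\ref{bounded}--\ref{fit} hold. For every $\theta>1$ there is an $R_0$, not depending on $\mu^{(0)}$, such that for all $R\ge R_0$
\[
\theta^n\,\norm{\mu^{(n)}-\mu}\to0\qquad\text{almost surely and in mean.}
\]
\end{theorem}

Theorem~1 of~\cite{meester} is the almost sure statement for some $\theta>1$. The proof consists of a contraction estimate at a single starting point, which is then summed over the starting points and iterated.

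\subsection{Error contraction at every distance from $\mu$}
\begin{lemma}
\label{contraction}
Let $x\in A$ and $\eta>0$, and let $\bar Y$ be the average of $R$ independent copies of $Y_\nu$ under $\Q_{\nu,x}$. There is an $R_0$ such that
\[
\E|\bar Y-\mu(x)|\le\eta\,\norm{\nu-\mu}
\]
for all $R\ge R_0$ and all $\nu\in\Bp$ with $\nu\ge\epsilon$ on $A$.
\end{lemma}
\textbf{Proof.}
As $\bar Y$ is nonnegative with mean $\mu(x)$,
\begin{equation}
\label{crude}
\E|\bar Y-\mu(x)|\le2\mumax .
\end{equation}
This settles the case $\norm{\nu-\mu}\ge2\mumax/\eta$, for every $R$.

Now let $\norm{\nu-\mu}<2\mumax/\eta$, and put $H=\mumax(1+2M_\beta/\eta)/\epsilon$. Then $g\le\epsilon H$ by~\eqref{residual}. If $n<\tau$, every denominator in $W_n$ is at least $\epsilon$, so $W_n\le H^n$; if $n\ge\tau$, then $Z_n=0$. Thus $|Z_n|\le\norm{r}H^n$, and the average $\bar Z_n$ of the $R$ copies of $Z_n$ has standard deviation at most $\norm{r}H^n/\sqrt R$. Together with $\E|\bar Z_n|\le\norm{r}\,a_n(x)$, this gives
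\[
\E|\bar Z_n-\E\bar Z_n|\le\norm{r}\,\min\Big(2a_n(x),\frac{H^n}{\sqrt R}\Big).
\]
Since $\sum_n\E|\bar Z_n|<\infty$, Lemma~\ref{series} shows that $\bar Y-\mu(x)=\bar Y-\E\bar Y=\sum_n(\bar Z_n-\E\bar Z_n)$. Hence, by~\eqref{residual},
\[
\E|\bar Y-\mu(x)|\le\norm{\nu-\mu}\,(1+M_\beta)\sum_{n=0}^\infty\min\Big(2a_n(x),\frac{H^n}{\sqrt R}\Big).
\]
The last sum does not depend on $\nu$. By Lemma~\ref{summable} and dominated convergence, it tends to zero as $R\to\infty$.~\qed

\subsection{Proof of the convergence theorem}
Put $c=1/(2\theta)$ and $e_n=\norm{\mu^{(n)}-\mu}$. Take $R_0$ so large that Lemma~\ref{contraction} applies with $\eta=c/(Cd)$ at each of $x_1,\ldots,x_d$, and let $R\ge R_0$. For $n\ge1$ one has $\mu^{(n)}\ge\epsilon$ on $A$, so~\eqref{lipschitz} and the lemma give
\[
\E[e_{n+1}\mid\mu^{(n)}]\le Cd\,\eta\,e_n=c\,e_n,
\]
which is~\eqref{drift}. The bound~\eqref{crude} uses only Lemma~\ref{unbiased}, so it holds for $\nu=\mu^{(0)}$ as well, and $\E e_1\le2Cd\,\mumax$. Consequently
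\[
\E\Big[\sum_{n=1}^\infty\theta^ne_n\Big]\le2Cd\,\mumax\sum_{n=1}^\infty\theta^nc^{\,n-1}=4\theta\,Cd\,\mumax<\infty ,
\]
and $\theta^ne_n\to0$ both almost surely and in mean.~\qed

\section{The Markov chain perspective}
\label{perspective}
Desai and Glynn~\cite{dg} examined the obstacles to treating the iterates of such algorithms by general Markov chain theory, Lyapunov methods included; the discussion is continued in~\cite[\S7]{meester}. Inequality~\eqref{drift} says that the distance $\norm{\nu-\mu}$ itself is a Lyapunov function, with a one-step geometric drift on the whole range of $\Phi$.

The squared distance, which is the test function in~\cite{meester}, does not have this property. Take $A=\{1\}$, $K=\{\Delta\}$, $P(1,1)=P(1,\Delta)=\frac12$, $\beta\equiv1$, $s(1,1)=0$ and $s(1,\Delta)=1$, so that $\mu(1)=1$. Let $\Phi(y)$ have the value $\max(y,\frac13)$ at state~$1$. All the assumptions hold. For $\nu(1)=\frac13$ one finds $g(1)=\frac23$, $\Q_{\nu,1}(\tau=k)=3\cdot4^{-k}$ and $Y_\nu=2^\tau/3$. The second moment of $Y_\nu$ is infinite, and so is the mean squared error of the next iterate, whatever $R$ may be. An argument based on the variance of $Y_\nu$ is thus necessarily local. Lemma~\ref{contraction} avoids the difficulty by taking variances only of the individual terms $Z_n$.

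Finally, it is suggested in~\cite[\S2]{meester} that the bounds on $\beta$ could perhaps be relaxed. In the proof above the bound on $s$ is not used, and $m_\beta$ and Assumption~\ref{transient} serve only to obtain~\eqref{earlyreward}. The constant $M_\beta$ can be replaced throughout by $\norm{a_1}$, which is at most $m\,\mumax/\gamma'$ by the proof of Lemma~\ref{summable}. Theorem~\ref{main} therefore remains true if Assumptions~\ref{bounded} and~\ref{transient} are replaced by
\[
\mumax<\infty\qquad\text{and}\qquad
\inf_{x\in A}\E_x\Big[\sum_{n=1}^{m\wedge\tau}s_nB_n\Big]>0\quad\text{for some } m .
\]
The original assumptions also ensure that $\tau$ has finite mean under $\Q_{\nu,x}$ when $\nu\ge\epsilon$ on $A$ \cite[Lemma~3]{meester}. This matters for running the algorithm, but the convergence proof does not need it.

\begin{thebibliography}{99}
\bibitem{agr}
H.~P. Awad, P.~W. Glynn, and R.~Y. Rubinstein.
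Zero-variance importance sampling estimators for Markov process expectations.
\emph{Mathematics of Operations Research}, 38(2):358--388, 2013.

\bibitem{bcp}
K.~Baggerly, D.~Cox, and R.~Picard.
Exponential convergence of adaptive importance sampling for Markov chains.
\emph{Journal of Applied Probability}, 37(2):342--358, 2000.

\bibitem{booth}
T.~E. Booth.
Exponential convergence for Monte Carlo particle transport?
\emph{Transactions of the American Nuclear Society}, 50:267--268, 1985.

\bibitem{desai}
P.~Y. Desai.
\emph{Adaptive Monte Carlo Methods for Solving Eigenvalue Problems}.
PhD thesis, Stanford University, 2001.

\bibitem{dg}
P.~Y. Desai and P.~W. Glynn.
A Markov chain perspective on adaptive Monte Carlo algorithms.
In \emph{Proceedings of the 2001 Winter Simulation Conference}, 2001.

\bibitem{gm}
E.~Gobet and S.~Maire.
Sequential control variates for functionals of Markov processes.
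\emph{SIAM Journal on Numerical Analysis}, 43(3):1256--1275, 2005.

\bibitem{halton}
J.~H. Halton.
Sequential Monte Carlo.
\emph{Proceedings of the Cambridge Philosophical Society}, 58:57--78, 1962.

\bibitem{kbcp}
C.~Kollman, K.~Baggerly, D.~Cox, and R.~Picard.
Adaptive importance sampling on discrete Markov chains.
\emph{Annals of Applied Probability}, 9(2):391--412, 1999.

\bibitem{ks}
R.~Kong and J.~Spanier.
Geometric convergence of adaptive Monte Carlo algorithms for radiative transport problems based on importance sampling methods.
\emph{Nuclear Science and Engineering}, 168(3):197--225, 2011.

\bibitem{meester}
L.~E. Meester.
Exponential convergence of adaptive importance sampling estimators for Markov chain expectations.
arXiv:1806.03029, 2018.

\bibitem{munos}
R.~Munos.
Geometric variance reduction in Markov chains: application to value function and gradient estimation.
\emph{Journal of Machine Learning Research}, 7:413--427, 2006.
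\end{thebibliography}

\end{document}
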